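\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\med}[1]{\langle #1 \rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Gaussian Overlap Fluctuations along the\\ Broken Replica Symmetry Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guerra's sum rule writes the distance between the Sherrington-Kirkpatrick
free energy and the Parisi value as an integral, over $0\le t\le1$, of overlap
fluctuations in auxiliary states. We find the size and the law of these
fluctuations in zero field, at every inverse temperature $\beta>1$, for the
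Parisi order parameter and every fixed $t<1$. They are of order $N^{-1/2}$ and
asymptotically jointly Gaussian. Their covariance is given by the resolvent of
the replica Hessian of De Dominicis and Kondor, which we show to have no
spectrum on the negative real axis. As a consequence, the $1/N$ correction to
the interpolating free energy is the one-loop determinant around the full
replica symmetry breaking solution. The limiting mean variance diverges at
least as fast as $(1-t)^{-3/2}$. The endpoint $t=1$ is not covered.
\end{abstract}

\section{Introduction}

Our subject is the family of auxiliary states in Guerra's proof \cite{G} of the
broken replica symmetry bound. That proof joins a system of independent spins,
at $t=0$, to the Sherrington-Kirkpatrick model, at $t=1$. The remainder is an
average of the quantities $\med{(R_{12}-q)^2}_q$, where $R_{12}$ is the overlap
and $\med{\cdot}_q$ is a state designed to hold it near $q$. The bound uses
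only the sign of the remainder. We ask on what scale, and with what law, the
overlap fluctuates in these states when replica symmetry is fully broken.

In the replica symmetric regime the scale is $N^{-1/2}$. Limit theorems at high
temperature are in \cite{ALR}, \cite{GT}, \cite{Tbook}, and Kusuoka and
Nakajima \cite{KN} have obtained the optimal overlap bound in the de
Almeida-Thouless region. At low temperature, Talagrand's proof of the Parisi
formula \cite{T} shows that the remainder tends to zero. Aronow and Lopatto
\cite{AL} made the formula quantitative by means of the Brascamp-Lieb
inequality. Their method, developed in \cite{BM}, \cite{BCHIM}, \cite{CCM},
bounds the overlap variance in the auxiliary states by a fractional power of
$1/N$. We know of no result in the broken phase that identifies the leading
term of this variance, or the limit law.

In physics, Gaussian fluctuations around the Parisi solution are described by
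the inverse of a Hessian in the space of pairs of replicas \cite{DK},
\cite{DKT}. This Hessian has zero modes. Guerra's interpolation breaks replica
symmetry explicitly, in the spirit of \cite{PV}, and shifts the Hessian by a
mass proportional to $1-t$. We prove that the resulting Gaussian theory is
exact as $N\to\infty$, in zero field, for every $\beta>1$ and $t<1$.

The proof never diagonalizes the Hessian. We first get a weak tail estimate
from Talagrand's two replica bound and an entropy inequality. We then add the
spins one at a time, as in \cite{ASS}, and evaluate each increment by the
trapezoidal rule. The quadratic terms telescope, and this forces the remainder
to be of order $1/N$. The invertibility of the shifted Hessian follows from
that bound. Two recent results are used as inputs: Lopatto's theorem on the
support of the Parisi measure \cite{L}, and a polynomial rate in the Parisi
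formula.

Section 2 recalls the interpolation and lists the results that we quote.
Section 3 defines the Hessian, and Section 4 states the theorems. The tail
estimate is proved in Section 5, the $1/N$ bound in Section 6, the limit
theorem in Section 7, and the divergence at $t=1$ in Section 8. Section 9
discusses what remains open.

\section{The model and the auxiliary states}

For $\sigma\in\{-1,1\}^N$ let
$H_N(\sigma)=N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j$, with independent
standard Gaussian $J_{ij}$. Put
$\alpha_N=N^{-1}E\log\sum_\sigma e^{\beta H_N(\sigma)}$ and
$R_{ll'}=\sigma^l\cdot\sigma^{l'}/N$. An order parameter $x$ is the
distribution function of a probability measure on $[0,1]$. For $t\in[0,1]$,
let $\Phi$ solve, on $[0,1]\times\mathbb R^N$,
\begin{gather*}
\partial_s\Phi+\frac{(1-t)\beta^2}{2}\bigl(\Delta\Phi+x(s)|\nabla\Phi|^2\bigr)=0,\\
\Phi(1,y)=\log\sum_\sigma e^{\beta\sqrt t H_N(\sigma)+y\cdot\sigma}.
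\end{gather*}
The interpolating function is $\tilde\alpha_N(t)=N^{-1}E\Phi(0,0)$. Given $J$,
a replica is produced by running
\[
dY_s=(1-t)\beta^2x(s)\nabla\Phi(s,Y_s)\,ds+\beta\sqrt{1-t}\,dW_s,\qquad Y_0=0,
\]
and drawing $\sigma$ from the Gibbs measure in the field $Y_1$. In the state
$\med{\cdot}_q$ the replicas share $J$, share $Y$ up to time $q$, and continue
independently. The average over $J$ is included. For piecewise constant $x$
these are the objects of \cite{G}, and at fixed $N$ they are continuous in
$x\in L^1$.

For $N=1$ and $t=0$ we write $f=\Phi-\log2$, and we call the field $X_s$ and
the spin $\tau$. With primes denoting derivatives in $y$, put
\[
m_s=f'(s,X_s),\qquad \chi_s=f''(s,X_s),\qquad \rho(s)=Em_s^2 .
\]
The function $f$ is even in $y$, its $y$-derivatives are bounded, and
$0<f''\le1$ \cite{AC1}. It\^o's formula gives
\begin{equation}\label{ito}
dm_s=\beta\chi_s\,dW_s,\qquad
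d\chi_s=-\beta^2x(s)\chi_s^2\,ds+\beta f'''(s,X_s)\,dW_s .
\end{equation}
Guerra's sum rule is
\begin{gather}
\tilde\alpha_N(t)=\log2+f(0,0)-\frac{t\beta^2}{2}\int_0^1sx(s)\,ds
-\frac{D_N(t)}{N},\label{sumrule}\\
D_N(t)=\frac{\beta^2}{4}\int_0^t\bar g_N(t')\,dt',\qquad
\bar g_N(t)=N\int\med{(R_{12}-q)^2}_q\,dx(q).\nonumber
\end{gather}
In particular $D_N(1)=N(\bar\alpha(x)-\alpha_N)$, where $\bar\alpha(x)$ is the
Parisi functional.

From now on $\beta>1$, and $x$ is the unique minimizer of $\bar\alpha$
\cite{AC2}. We quote two facts.
\begin{itemize}
\item[(A)] The support of $dx$ is an interval $[0,q_*]$ with $0<q_*<1$
\cite{L}. Consequently $\rho(s)=s$ on $[0,q_*]$, and $x$ is smooth on
$(0,q_*)$ \cite{AC1}.
\item[(B)] $D_N(1)\le CN^{3/4}$. This is the one species case of
\cite[Theorem 2]{CCM}, combined with the Parisi formula. See also \cite{AL}.
\end{itemize}
We fix $t_0<1$, take $t\in[0,t_0]$, and set $\theta=t\beta^2$. The positive
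constants $c,C$ depend only on $\beta$ and $t_0$, unless we say otherwise.

\section{Trees of replicas and the Hessian}

A tree on $n$ replicas is a symmetric array $T=(u_{ll'})$ in $[0,1]$ with
$u_{ll'}\ge\min(u_{lk},u_{kl'})$. We draw it with the root at height $0$ and
the leaves at height $1$. The lines of $l$ and $l'$ separate at height
$u_{ll'}$. Let $q(u)=\inf\{s\ge0:x(s)\ge u\}$, a continuous map of $[0,1]$ onto
$[0,q_*]$. We denote by $\nu(\cdot|T)$ the state in which all replicas share
$J$, and $l,l'$ share the field up to time $q(u_{ll'})$. Guerra's state
$\med{\cdot}_{q(u)}$ is the case where all $u_{ll'}$ equal $u$.

Let $\ell_T$ be the length measure on the edges of $T$, plus an atom $(k-1)u$
at each vertex of height $u$ with $k$ branches. Its total mass is $n$. If we
attach the leaf $n+1$ at a point with law $\ell_T/n$, and iterate, we obtain
the exchangeable random tree of the Ruelle cascade with $u_{12}$ uniform
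\cite{BS}, \cite{P}. We write $\nu$ for the average that includes this tree.

We use the standard cascade representation \cite{PT}, \cite{P},
\cite[Appendix A]{BM}. The state $\nu$ is the averaged Gibbs state of a
Gaussian Hamiltonian, indexed by the spins and the cascade, with covariance
\begin{equation}\label{cov}
N\beta^2q(u_{12})R_{12}+\frac{\theta}{2N}S_{12}^2,\qquad
S_{12}=\sum_{i\le N}\bigl(\sigma_i^1\sigma_i^2-q(u_{12})\bigr).
\end{equation}
Indeed, (\ref{cov}) equals
$\frac\theta2NR^2+(\beta^2-\theta)NqR+\frac\theta2Nq^2$, and terms independent
of the spins do not affect $\nu$. The law of the tree is the same for every
Hamiltonian made of a quenched part and cascade fields. Given the tree, the
replicas of such a system are again produced by a branching diffusion.

\begin{definition}
Given $T$, the replica sum of a function $\phi$ of one further replica is
\[
\sum_l\phi(l)=\sum_{l=1}^n\phi(l)
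-\int\phi(\text{a new leaf attached at }p)\,\ell_T(dp).
\]
The symbol $\sum_{ll'}$ denotes one half of the iterated sum, with the diagonal
$l=l'$ omitted.
\end{definition}

For this signed measure, a branch issuing from a point of height $u$ has mass
$u$. Hence a replica sum does not change if we add to $T$ a leaf on which the
summand does not depend: the new branch and the new atom cancel. Iterated sums
commute, by exchangeability.

Suppose that the covariance depends linearly on a parameter $z$, with
derivative $\Delta_{12}$. Normalize the Hamiltonian by subtracting half its
variance, and let $\varphi(z)$ be the expected logarithm of the partition
function. Gaussian integration by parts gives
\begin{equation}\label{ibp}
\varphi'(z)=-\frac12\nu_z(\Delta_{12}),\qquad
\partial_z\nu_z(F|T)=\sum_{ll'}\nu_z(F\Delta_{ll'}|T).
\end{equation}
Inside a replica sum, $T$ always stands for the enlarged tree.

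Let $\mathfrak A$ be the space of essentially bounded kernels $U(12,34)$. These
are functions of the tree spanned by two unordered pairs of replicas, which may
have members in common. Define
\[
(UV)(12,34)=\sum_{ll'}U(12,ll')V(ll',34),\qquad
\Tr U=\int_0^1U(12,12)\,du_{12}.
\]
By the two properties of replica sums just noted, the product is associative.
Also $\|UV\|_\infty\le C\|U\|_\infty\|V\|_\infty$. So $\mathfrak A$ is a Banach
algebra, up to an equivalent norm, and its unit is the indicator that the two
pairs coincide. Exchanging the two pairs reverses products. The same formula
makes $\mathfrak A$ act on bounded functions of one pair and of any fixed set
of further replicas.

\begin{definition}
Let $\cH\in\mathfrak A$ be the covariance, in the one spin system,
\[
\cH(12,34)=E(\tau^1\tau^2\tau^3\tau^4|T)-q(u_{12})q(u_{34}).
\]
The replica Hessian at the Parisi solution is $1-\beta^2\cH$.
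\end{definition}

We need some properties of the one spin system. The law of $(X,\tau)$ has
density
\begin{equation}\label{density}
\exp\Bigl(\tau X_1-\int_{[0,1]}f(s,X_s)\,dx(s)\Bigr)
\end{equation}
with respect to a Brownian motion of variance $\beta^2s$ and a uniform spin.
Similarly, a branch $\cB$ that starts at height $u$ from the field $y$ has
density $\exp(\sum_{\rm leaves}\tau^lX^l_1-\int_\cB f\,d\ell_T-uf(q(u),y))$.
Let $E_u$ be the conditional expectation given the history up to height $u$.
Differentiating in $y$, we get, for any function $F$ of the spins in $\cB$,
\begin{equation}\label{response}
\sum_{l\in\cB}E_u\bigl[F\,(\tau^l-m_{q(u)})\bigr]=\partial_yE_uF .
\end{equation}

\begin{lemma}\label{onespin}
We have $\beta^2E\chi_s^2=1$ on $[0,q_*]$. On $[0,1]$ we have $\rho(s)\le s$,
$x(s)\ge cs$ and $E\chi_s\ge c$.
\end{lemma}

\begin{proof}
By (\ref{ito}), $\rho'=\beta^2E\chi^2$ and $E\chi_s\ge E\chi_1>0$. With (A),
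this gives the first and the last claim.

For $s\ge q_*$, (\ref{density}) shows that $X_s$ has density
$e^{\beta^2(1-s)/2}\cosh(y)\,p_s(y)$, where $p_s$ solves the heat equation.
Since $f$ is even and convex, $p_{q_*}$ is even and log-concave, by Pr\'ekopa's
theorem. With $Z$ standard Gaussian,
\[
E\chi_s^2=e^{\beta^2(1-s)/2}\,
E\bigl(\cosh^{-3}*\,p_{q_*}\bigr)\bigl(\beta\sqrt{s-q_*}\,Z\bigr).
\]
The convolution is even and log-concave, so the right side decreases with $s$.
Hence $\rho'\le1$ on $[q_*,1]$, and $\rho(s)\le s$.

As $E\chi_s^2$ is constant on $[0,q_*]$, (\ref{ito}) gives
$E(f''')^2=2xE\chi^3\le2x$ there. The function $v=-f'''$ vanishes at $y=0$ and
solves
\[
\partial_sv+\tfrac12\beta^2v''+\beta^2xf'v'+3\beta^2xf''v=0,
\]
with $v(1,y)>0$ for $y>0$ and $v(1,y)\ge c\sin(\pi y/2)$ on $[0,2]$. Apply the
Feynman-Kac formula on the half line, drop the nonnegative potential, and keep
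only the paths that stay in $(0,2)$. On these paths the density with respect to
Brownian motion is bounded below. Therefore $v(s,y)\ge c\sin(\pi y/2)$ on
$[0,2]$. It follows that $x(s)\ge cE(X_s^2;|X_s|\le1)\ge cs$.
\end{proof}

\section{The main results}

Define the rescaled fluctuations and their second moments by
\[
\xi_{ll'}=\sqrt N\bigl(R_{ll'}-q(u_{ll'})\bigr),\qquad
G_N(12,34)=\nu(\xi_{12}\xi_{34}|T).
\]
Thus $\bar g_N=\Tr G_N$.

\begin{theorem}\label{main}
Let the external field be zero, $\beta>1$, and $x$ the Parisi order parameter.
\begin{itemize}
\item[(i)] For every $t\in[0,1)$, the kernel $1-t\beta^2\cH$ is invertible in
$\mathfrak A$. Equivalently, the Hessian has no spectrum in $(-\infty,0)$. Put
\[
G^{(t)}=\cH\,(1-t\beta^2\cH)^{-1}.
\]
\item[(ii)] As $N\to\infty$, $\|G_N-G^{(t)}\|_\infty\to0$, uniformly for $t$ in
compact subsets of $[0,1)$.
\item[(iii)] For every $t<1$ and every tree $T$ on $n$ replicas, the law of
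$(\xi_{ll'})_{l<l'\le n}$ under $\nu(\cdot|T)$ converges to the centered
Gaussian law with covariance $G^{(t)}$. In particular, this holds in the state
$\med{\cdot}_q$ for every $q\in[0,q_*]$.
\item[(iv)] For every $t<1$, the correction $D_N(t)$ in (\ref{sumrule})
converges to
\[
D(t)=\frac{\beta^2}{4}\int_0^t\Tr G^{(t')}dt'
=-\frac14\Tr\log(1-t\beta^2\cH).
\]
The last expression means the analytic continuation along $[0,1)$ of
$\sum_{k\ge1}(t\beta^2)^k\Tr\cH^k/(4k)$.
\end{itemize}
\end{theorem}

At fixed $N$ the state $\nu(\cdot|T)$ is continuous in $T$, and the law of $T$
has full support. Uniform estimates valid for almost every tree therefore
extend to every tree, and we do not distinguish the two.

\begin{theorem}\label{soft}
Under the same assumptions there is $c>0$, depending only on $\beta$, such that
\[
\Tr G^{(t)}\ge c\,(1-t)^{-3/2},\qquad 0\le t<1 .
\]
\end{theorem}

So the integrand of the sum rule is exactly of order $1/N$ at every $t<1$.
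Moreover $D(t)\to\infty$ as $t\to1$. Hence $D_N(t)/D_N(1)\to0$ for every $t<1$:
asymptotically, the whole gap in Guerra's bound is produced at the endpoint.

\section{A tail estimate for the overlap}

\begin{lemma}\label{tail}
Let $\gamma=1/140$. For all $q\in[0,q_*]$,
\[
\med{\mathbf 1\{|R_{12}-q|\ge N^{-\gamma}\}}_q\le C\exp(-cN^{3/5}).
\]
\end{lemma}

The proof takes up this section. We first replace $x$ by a strictly positive
step function, and return to the Parisi order parameter after (\ref{prob}).

Consider finitely many independent variables with joint law $P_0$, each
carrying an exponent $y_a\in(0,1]$. The nested average $[U]$ of a function $U$
is obtained by integrating them out, largest exponent first, through
$U_{a-1}=y_a^{-1}\log E_ae^{y_aU_a}$. The tilted law $P$ has density
$\prod_ae^{y_a(U_a-U_{a-1})}$. Let $\mathcal G_y$ be generated by the variables
of exponent at most $y$. Since $\int_{y_a}^\infty y_ay^{-2}dy=1$, every law $Q$
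of finite relative entropy satisfies
\begin{equation}\label{entropy}
E_QU-\int_0^\infty\KL(Q\|P_0;\mathcal G_y)\frac{dy}{y^2}
=[U]-\int_0^\infty\KL(Q\|P;\mathcal G_y)\frac{dy}{y^2}.
\end{equation}
Here $\KL(\cdot\|\cdot;\mathcal G)$ is the relative entropy of the restrictions
to $\mathcal G$. The last integral is at least $\KL(Q\|P)$, by the contribution
of $y\ge1$.

Fix $q$ and a possible value $r$ of the overlap. Take two copies of the
interpolating system with the same $J$. Their field increments are common
before time $q$, with exponent $x(s)/2$. Afterwards they are independent, with
exponent $x(s)$. The nested average of the logarithm of the pair partition
function is $2\Phi(0,0)$, and the tilted law is $\med{\cdot}_q$. Let
$2\Phi(0,0)+V_0$ be the nested average when the spin sum is restricted to
$R_{12}=r$.

The corresponding one site problem is the following. Write
\[
X=\beta\bigl(\sqrt t\,B+\sqrt{1-t}\,B'\bigr),
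\]
where $B,B'$ are independent Brownian motions under $P_0$. Let $\cS$ be
generated by $B$ on $[0,|r|]$ and $B'$ on $[0,q]$. Two copies share these
increments, with exponent $x(s)/2$. If $r<0$, the second copy uses the shared
increments of $B$ with the opposite sign. The other increments are private,
with exponent $x(s)$. The spins are private and uniform, with exponent $1$. Put
\[
\Psi(\lambda)=[\tau^1X^1_1+\tau^2X^2_1+\lambda\tau^1\tau^2].
\]
The two replica bound of \cite{T} states that, for every real $\lambda$,
\begin{equation}\label{GT}
\frac1NE\bigl(2\Phi(0,0)+V_0\bigr)\le
2\log2+\Psi(\lambda)-\lambda r-\theta\int_0^1sx(s)\,ds .
\end{equation}
It is Guerra's interpolation for the pair, along the matrix path with diagonal
entries $s$ and off-diagonal entries $\operatorname{sgn}(r)\min(s,|r|)$. The
remainder is minus a sum of four squares, and the self-overlap term vanishes
because $R_{12}=r$.

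Let $P^1,P^2$ be the tilted laws of the two one site copies taken separately,
with exponent $x(s)$ throughout. Thus $P^1=P$ has density (\ref{density}), and
$P^2$ is its image under the sign change, if there is one. Let
$\mu^j=E_{P^j}(\tau^j|\cS)$, and define
\[
\hat r=E_P(\mu^1\mu^2),\qquad
\eta=\frac14(\hat r-r)^2+\frac18\|P^1_\cS-P^2_\cS\|_1^2 ,
\]
where the subscript denotes restriction to $\cS$.

\begin{lemma}\label{gain}
$\inf_\lambda(\Psi(\lambda)-\lambda r)\le2f(0,0)-\eta$.
\end{lemma}

\begin{proof}
Let $Q$ be the tilted law for $\Psi(\lambda)$, with marginals $Q^1,Q^2$ on the
two copies, and write $\mathsf h(\mathcal G)=\KL(Q\|P_0;\mathcal G)$. Let
$\cS_y$ be generated by the shared increments with $x(s)\le y$, and $\cI^j_y$
by the private variables of copy $j$ with exponent at most $y$. The filtration
of the pair is $(\cS_{2y},\cI^1_y,\cI^2_y)$. That of copy $j$ alone is
$(\cS_y,\cI^j_y)$. Let $\mathsf i$ be the mutual information of the two copies
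given $\cS$, under $Q$. Since $P_0$ is a product, the chain rule and the
convexity of relative entropy give
\begin{align*}
\mathsf h(\cS_{2y},\cI^1_y,\cI^2_y)-\mathsf i\,\mathbf 1_{y\ge1}
&\ge\mathsf h(\cS_{2y})
+\sum_j\bigl(\mathsf h(\cS_{2y},\cI^j_y)-\mathsf h(\cS_{2y})\bigr)\\
&\ge\mathsf h(\cS_{2y})
+\sum_j\bigl(\mathsf h(\cS_{y},\cI^j_y)-\mathsf h(\cS_{y})\bigr).
\end{align*}
By a change of variable, $\mathsf h(\cS_{2y})-2\mathsf h(\cS_y)$ has integral
zero against $dy/y^2$. Apply (\ref{entropy}) to the pair and then to each copy:
\[
\Psi(\lambda)\le2f(0,0)+\lambda E_Q(\tau^1\tau^2)
-\mathsf i-\sum_j\KL(Q^j\|P^j).
\]
Let $\widehat P=P^1\otimes P^2(\cdot|\cS)$, under which $\tau^1\tau^2$ has mean
$\hat r$. The chain rule and Pinsker's inequality give
\begin{align*}
\mathsf i+\sum_j\KL(Q^j\|P^j)
&=\KL(Q\|\widehat P)+\KL(Q_\cS\|P^2_\cS)\\
&\ge\frac12\KL(Q\|\widehat P)+\frac12\sum_j\KL(Q_\cS\|P^j_\cS)\\
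&\ge\frac14\|Q-\widehat P\|_1^2+\frac18\|P^1_\cS-P^2_\cS\|_1^2 .
\end{align*}
Therefore
$\Psi(\lambda)\le2f(0,0)+\lambda\hat r+\lambda^2-\frac18\|P^1_\cS-P^2_\cS\|_1^2$.
Take $\lambda=(r-\hat r)/2$.
\end{proof}

By (\ref{sumrule}) and (\ref{GT}), we now have $EV_0\le2D_N(t)-N\eta$. Let
$V_s$ be the difference between the restricted and the unrestricted nested
averages, given the fields up to time $s$. Under the tilted law, It\^o's
formula gives $dV=d\mathcal M-\frac y2\,d\med{\mathcal M}$. Here $y$ is the
current exponent, and $\mathcal M$ is a martingale with
$\med{\mathcal M}_1\le CN$. Also, $V_0$ is a $C\sqrt N$-Lipschitz function of
$J$. Finally, $e^{V_1}\le1$ is the conditional probability that $R_{12}=r$.
Gaussian concentration yields
\begin{equation}\label{prob}
\med{\mathbf 1\{R_{12}=r\}}_q\le
C\exp\bigl(-c\,(N\eta-2D_N(t))_+^2/N\bigr).
\end{equation}
The constants do not depend on $x$. Both sides are continuous in $x\in L^1$,
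since the tilted laws have positive densities and are continuous in total
variation. So (\ref{prob}) holds for the Parisi order parameter, to which we
now return.

\begin{lemma}\label{eta}
For $q\in[0,q_*]$ and $|r|\le1$, we have $\eta\ge c|r-q|^{28}$.
\end{lemma}

\begin{proof}
Write $\mu=\mu^1$. Under $P$, the processes $B$ and $B'$ have drifts
$\beta\sqrt t\,xm$ and $\beta\sqrt{1-t}\,xm$. Let $W'$ be the martingale part
of $B'$. For $r\ge0$ we have $\hat r=E\mu^2$.

Let $0\le r<q$. Then $E\mu^2-r=E(\mu-m_r)^2$. The variable $Z=B'_q-B'_r$ is
$\cS$-measurable and $EZ^2\le C(q-r)$. Moreover
\[
E[Z(\mu-m_r)]=E[Z(m_q-m_r)]\ge\beta\sqrt{1-t}\int_r^qE\chi_s\,ds\ge c(q-r).
\]
By Cauchy-Schwarz,
\begin{equation}\label{below}
E\mu^2-r\ge c(q-r).
\end{equation}

Let $r>q$. By Lemma \ref{onespin}, $r-E\mu^2\ge\rho(r)-E\mu^2=E(m_r-\mu)^2$.
For $0<h\le r-q$ put $Z=W'_r-W'_{r-h}$. Then $E(Zm_r)\ge ch$. Change the
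measure so that, in the drift of $B$ on $[r-h,r]$, the factor $m_s$ is replaced
by $m_{r-h}$. By (\ref{ito}), the Girsanov density is within $Ch$ of $1$ in
$L^2$. Under the new measure $Z$ is centered and independent of $\cS$. Hence
$|E(Z\mu)|\le Ch^{3/2}$. Taking $h$ to be a small fixed multiple of $r-q$, we
obtain
\begin{equation}\label{above}
r-E\mu^2\ge c(r-q).
\end{equation}
This settles the case $r\ge0$.

Let $r<0$, and put $a=\min(q,|r|)$, $b=\max(q,|r|)\ge|r-q|/2$. The logarithm of
(\ref{density}) is $2$-Lipschitz in the uniform norm of the path $X$. Therefore
reversing the shared part of $B$ changes $\mu$ by at most $C\sqrt{t|r|}$ in
$L^1(P)$. Reversing the shared part of $B'$ changes it by at most $C\sqrt q$.
Reversing both changes its sign. It follows that
\[
\hat r-r\ge|r|+E\mu^2-C\sqrt{t|r|},\qquad
\hat r-r\ge|r|-E\mu^2-C\sqrt q .
\]
Apply (\ref{below}) and (\ref{above}) to $|r|$. If $t|r|\le c_1b^2$, with $c_1$
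small, the first bound gives $\hat r-r\ge cb$. If $q\le c_1b^2$, the second one
does. In the remaining case $t\ge c_1b^2$ and $a\ge c_1b^2$. Under $P$, the
process $\sqrt{1-t}\,B-\sqrt t\,B'$ is a Brownian motion independent of $X$.
Using $X_sm_s\ge m_s^2$ and Lemma \ref{onespin}, we get
\[
E_P(B_aB'_a)=2\sqrt{t(1-t)}\int_0^ax(s)E(X_sm_s)\,ds\ge c\sqrt t\,a^3\ge cb^7 .
\]
Under $P^2$ this mean has the opposite sign, and the second moments are
bounded. By Cauchy-Schwarz, $\|P^1_\cS-P^2_\cS\|_1\ge cb^{14}$.
\end{proof}

If $|r-q|\ge N^{-\gamma}$, Lemma \ref{eta} gives $N\eta\ge cN^{4/5}$, while
$D_N(t)\le CN^{3/4}$ by (B). Summing (\ref{prob}) over the at most $N+1$ values
of $r$ proves Lemma \ref{tail}.

\section{The remainder is of order $1/N$}

We separate the last spin. Put
$e_{12}=\sigma_N^1\sigma_N^2-q(u_{12})$ and $S^-=S-e$. Let $\nu_0$ describe the
interpolating system of $N-1$ spins, together with one spin which is an
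independent copy of the one spin system, given the tree. Its covariance is
(\ref{cov}), with $S^2/N$ replaced by $(S^-)^2/(N-1)$. We interpolate the
covariance linearly between $\nu_0$ and $\nu_1=\nu$. Its derivative is
\begin{equation}\label{Delta}
\Delta=\frac\theta2\Bigl(\frac{2S^-e+e^2}{N}-\frac{(S^-)^2}{N(N-1)}\Bigr)
=\frac\theta2\Bigl(\frac{2Se-e^2}{N-1}-\frac{S^2}{N(N-1)}\Bigr).
\end{equation}
In particular $|\Delta|\le CN^{-1/2}(1+|\xi|)\le C$. By (\ref{ibp}) and
Gronwall's lemma, every $F\ge0$ depending on $n$ replicas satisfies
\begin{equation}\label{compare}
\nu_z(F|T)\le C_n\,\nu(F|T),\qquad 0\le z\le1 .
\end{equation}

\begin{lemma}\label{bounded}
For every $t<1$, $\sup_ND_N(t)<\infty$.
\end{lemma}

\begin{proof}
Put $d_N=\bar g_N/N$. By (\ref{ibp}), the normalized free energy for
(\ref{cov}) is $N$ times that of the one spin system, minus $D_N$. Thus
\[
D_N-D_{N-1}=\frac12\int_0^1\nu_z(\Delta_{12})\,dz .
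\]
Both endpoint values of the integrand can be computed. At $z=0$, given the
tree, $e$ is independent of $S^-$, and it is centered by (A). At $z=1$,
symmetry among the sites gives $\nu(Se)=\nu(S^2)/N$. The two forms of
(\ref{Delta}) then yield
\[
\nu_0(\Delta)=\frac\theta2\Bigl(\frac{\nu_0(e^2)}{N}-\frac{N-1}{N}d_{N-1}\Bigr),
\qquad
\nu_1(\Delta)=\frac\theta2\Bigl(\frac{N}{N-1}d_N-\frac{\nu_1(e^2)}{N-1}\Bigr).
\]
Since $e^2=1-q^2-2qe$, we have $|\nu_1(e^2)-\nu_0(e^2)|\le2\sqrt{d_N}$. By
(\ref{ibp}), H\"older's inequality, (\ref{compare}) and Lemma \ref{tail},
\[
|\partial_z^2\nu_z(\Delta)|\le C\nu(|\Delta|^3)\le C(N^{-\gamma}d_N+N^{-3}).
\]
We apply the trapezoidal rule, and use $\sqrt{d_N}/N\le N^{-1/2}d_N+N^{-3/2}$.
The result is
\[
\Bigl|D_N-D_{N-1}-\frac\theta8(d_N-d_{N-1})\Bigr|
\le CN^{-\gamma}(d_N+d_{N-1})+CN^{-3/2}.
\]
The left side telescopes, so
\[
D_N(t)\le C+C\sum_{n\le N}n^{-\gamma}d_n(t),\qquad t\le t_0 .
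\]
Integrate over $t\in[t',t'']$. As $D_N$ is nondecreasing and
$\int_0^{t''}d_n=4D_n(t'')/(\beta^2n)$,
\[
(t''-t')D_N(t')\le C+C\sum_{n\le N}n^{-1-\gamma}D_n(t'').
\]
Thus $D_N(t'')=O(N^a)$ implies $D_N(t')=O(1+N^{a-\gamma/2})$ for every
$t'<t''$. Starting from $a=1$ at $t_0$, finitely many steps prove the claim at
any $t<t_0$. The number $t_0<1$ was arbitrary.
\end{proof}

\section{The covariance and the limit law}

Let $g(u)=G_N(12,12)$ for $u_{12}=u$, and $g^*=\sup_ug(u)$. By Cauchy-Schwarz,
\begin{equation}\label{CS}
|G_N(12,34)|\le\sqrt{g(u_{12})g(u_{34})},
\end{equation}
so $\|G_N\|_\infty=g^*$. The next lemma is the cavity expansion of
\cite[Chapter 1]{Tbook}, carried out conditionally on the tree.

\begin{lemma}\label{cavity}
Let $F$ be a function of $(\xi_{ll'})_{l<l'\le n}$ with bounded first and
second derivatives. Then
\begin{align*}
\nu(\xi_{12}F|T)={}&\sum_{1\le l<l'\le n}\cH(12,ll')\,\nu(\partial_{ll'}F|T)\\
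&+\theta\sum_{ll'}\cH(12,ll')\,\nu(\xi_{ll'}F|T)+O(N^{-1/2}\mathcal K_F).
\end{align*}
Here $\mathcal K_F$ is the supremum of $\nu((1+\xi_{ll'}^2)(1+|F|)|T')$ over
all trees $T'$ and pairs. The implied constant depends also on $n$ and on the
derivative bounds.
\end{lemma}

\begin{proof}
We omit the conditioning. Let $\xi^-=S^-/\sqrt N$ and $F^-=F(\xi^-)$. Symmetry
among the sites and Taylor's formula give
\[
\nu(\xi_{12}F)=\sqrt N\,\nu(e_{12}F^-)
+\sum_{l<l'\le n}\nu(e_{12}e_{ll'}\partial_{ll'}F^-)+O(N^{-1/2}).
\]
Expand $\nu_z(e_{12}F^-)$ at $z=0$. Its value there is zero. Since
$\Delta=\theta N^{-1/2}\xi^-e+O((1+\xi^2)/N)$, its first derivative there is
\[
\theta N^{-1/2}\sum_{ll'}\cH(12,ll')\,\nu_0(\xi^-_{ll'}F^-)+O(\mathcal K_F/N).
\]
Its second derivative is $O(\mathcal K_F/N)$ for all $z$, by (\ref{ibp}) and
(\ref{compare}). Also
$\nu_0(e_{12}e_{ll'}\partial_{ll'}F^-)=\cH(12,ll')\nu_0(\partial_{ll'}F^-)$.
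In these terms, each exchange of $\nu_0$ with $\nu$, or of $\xi^-$ with $\xi$,
costs $O(N^{-1/2}\mathcal K_F)$.
\end{proof}

Take $F=\xi_{34}$. Lemma \ref{tail} gives
$\mathcal K_F\le CN^{1/2-\gamma}(1+g^*)$. Hence
\begin{equation}\label{dyson}
\|G_N-\cH-\theta\cH G_N\|_\infty\le CN^{-\gamma}(1+g^*).
\end{equation}
Lemma \ref{bounded} controls only the average $\bar g_N=\int_0^1g(u)\,du$. We
now pass to the supremum.

\begin{lemma}\label{sup}
For large $N$, uniformly in $t\le t_0$, we have $g^*\le C(1+\bar g_N)$.
\end{lemma}

\begin{proof}
Put $\cE=1+N^{-\gamma}g^*+\sqrt{g^*\bar g_N}$. It is enough to prove
$g(u)\le C\cE$ for $u>0$. Fix replicas $1,2$ separating at height $u$, and let
$v(ll')=G_N(ll',12)$. Call $\cB_1,\cB_2$ the branches of $1,2$ at their common
vertex. A replica in any other branch of this vertex is called fresh. A pair is
called crossing if its members lie in different branches of this vertex.

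Consider a crossing pair $kk'$, with $k$ in $\cB_1$ or fresh, and $k'$ in
$\cB_2$ or fresh. By (\ref{dyson}),
\begin{equation}\label{local}
v(kk')=\theta\Lambda(kk')+\text{error},\qquad
\Lambda(kk')=\sum_{ll'\ \rm crossing}\cH(kk',ll')\,v(ll').
\end{equation}
A pair which is not crossing separates either at a new height, which has
bounded density under the replica sum, or at a height $w$ where $k$ leaves $1$
or $k'$ leaves $2$. By (\ref{CS}), the error is $O(\cE)$, plus
$O(\sqrt{g^*g(w)})$ for each such $w$. Below, these heights are always
integrated against $dw$. So all errors will be $O(\cE)$.

In the $N$ spin system let $M=E_u\sigma$, and let $\Gamma$ be the covariance
matrix of $\sigma$ under $E_u$. For $l\in\cB_j$, let $\Gamma_l$ be the
covariance matrix between $\sigma^l$ and $\sigma^j$ under $E_u$. It is the
covariance of a conditional mean of $\sigma^j$, so $0\le\Gamma_l\le\Gamma$. Put
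$\Gamma_l=0$ for fresh $l$. The branches are conditionally independent. Hence,
for crossing pairs,
\begin{equation}\label{hoeffding}
v(ll')=L+N^{-1}E\bigl[M\cdot(\Gamma_l+\Gamma_{l'})M+\tr\Gamma_l\Gamma_{l'}\bigr],
\end{equation}
where $L=NE(|M|^2/N-q(u))^2$. Define
\begin{gather*}
A=\sum_{l\in\cB_1}\Gamma_l=u\Gamma+\int_u^1(\Gamma-\Gamma_l)\,du_{1l}\ge0,\\
a=N^{-1}E(M\cdot AM),\qquad b=N^{-1}E\tr A^2 .
\end{gather*}

Let $m,\chi$ belong to an independent one spin system, at time $q(u)$. Define
$A_k=\sum_{l\in\cB_1}E_u(\tau^k\tau^l)\Gamma_l$, and define $A_{k'}$ in the same
way with $\cB_2$. By (\ref{response}), the sum of $E_u[\tau^k(\tau^l-m)]$ over
the branch of $k$ equals $\chi$. Therefore
\begin{equation}\label{Ak}
A_k=m^2A\ \text{ for fresh }k,\qquad
\sum_{k\in\cB_1}A_k=(\chi+um^2)A .
\end{equation}
We insert (\ref{hoeffding}) in $\Lambda$. The replicas that cross a given one
have total mass zero. So in every term of (\ref{hoeffding}) which does not
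depend on $l'$, we may drop the constant $q(u)^2$ from $\cH$, and replace
$\tau^{l'}$ by $\tau^{l'}-m$. Then $l'$ contributes only from the branches of
$k$ and $k'$, each time with a factor $\chi$. This gives
\[
\Lambda(kk')=L\,E\chi^2-q(u)^2b
+N^{-1}E\bigl[\chi\,M\cdot(j_kA_k+j_{k'}A_{k'})M+\tr A_kA_{k'}\bigr],
\]
where $j_k=2$ if $k$ is fresh, and $j_k=1$ otherwise.

Let $\mathsf d$ be the operation of summing over $k\in\cB_1$ and subtracting
$u$ times the value at a fresh $k$. It annihilates constants. By (\ref{Ak}),
\[
\mathsf d\,\Gamma_k=A,\qquad \mathsf d\,A_k=\chi A,\qquad
\mathsf d\,(j_kA_k)=(\chi-um^2)A .
\]
Recall that $\theta E\chi^2=t$. Apply $\mathsf d$ to (\ref{local}), together
with its analogue in $k'$. We get $b=tb+O(\cE)$, so $b\le C\cE$. Next apply
$\mathsf d$ with $k'$ fresh:
\[
a=\bigl(t-\theta uE(m^2\chi)\bigr)a+\theta E(m^2\chi)\,b+O(\cE).
\]
Thus $a\le C\cE$ as well. Finally take $kk'=12$. We have
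\[
0\le A_1=A_2=(\chi+um^2)\Gamma
+\int_u^1E_u(\tau^1\tau^l)(\Gamma-\Gamma_l)\,du_{1l}\le\chi\Gamma+A .
\]
Hence $\tr A_1A_2\le\tr(\chi\Gamma+A)^2$, and
\[
\Lambda(12)\le g(u)E\chi^2+2a+2\sqrt{g(u)b}+b .
\]
Now (\ref{local}) gives $(1-t)g(u)\le C\cE+C\sqrt{g(u)\cE}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{bounded} and \ref{sup}, and Fatou's lemma,
\[
\int_0^{t_0}\liminf_{N\to\infty}\|G_N\|_\infty\,dt<\infty .
\]
Take $t$ where the integrand is finite, and a subsequence that realizes the
lower limit. By (\ref{dyson}), $(1-\theta\cH)(1+\theta G_N)\to1$. Both kernels
are symmetric in the two pairs, so the product in the other order also tends to
$1$. Hence $1-\theta\cH$ is invertible, and $G_N\to G^{(t)}$ along the
subsequence.

So the inverse exists for almost every $t\le t_0$, and its norm is integrable
in $t$. Suppose that it failed to exist at some $t_1<t_0$. By the Neumann
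series, its norm would be at least $c/|t-t_1|$ wherever it exists. This is not
integrable, and (i) follows.

The inverse is now analytic in $t\in[0,1)$, and bounded on $[0,t_0]$. From
(\ref{dyson}),
\[
\|G_N-G^{(t)}\|_\infty\le CN^{-\gamma}(1+\|G_N\|_\infty).
\]
This proves (ii). Taking the trace and integrating in $t$ proves (iv).

For (iii), fix $T$ and real numbers $p_{ll'}$, $l<l'\le n$. Let
$F=\exp(is\sum p_{ll'}\xi_{ll'})$ and $\psi_N(s)=\nu(F|T)$, for $0\le s\le1$.
By (ii), $\mathcal K_F$ is bounded. Put $v(kk')=\nu(\xi_{kk'}F|T')$, where $kk'$
is any pair in any extension $T'$ of $T$. Lemma \ref{cavity} says that
\[
(1-\theta\cH)v=is\,\psi_N(s)\sum_{l<l'\le n}p_{ll'}\cH(\cdot,ll')+O(N^{-1/2})
\]
uniformly. Apply the inverse, and sum against $ip_{kk'}$:
\[
\psi_N'(s)=-s\,\psi_N(s)\sum_{k<k'\le n}\ \sum_{l<l'\le n}
p_{kk'}p_{ll'}G^{(t)}(kk',ll')+O(N^{-1/2}).
\]
Thus $\psi_N(1)$ converges to the Gaussian characteristic function, uniformly
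in $T$.
\end{proof}

\section{Soft modes near the endpoint}

We prove Theorem \ref{soft}. In this section the constants depend only on
$\beta$. We let $\mathfrak A$ act on bounded functions $\phi(u_{12})$ of a
single pair. Each kernel acts as a multiplication operator, coming from the
crossing pairs, plus an integral operator. The computation of the term $L$ in
Lemma \ref{sup} shows that
\[
(\cH\phi)(u)=\beta^{-2}\phi(u)-\int_0^1K(u,w)\phi(w)\,dw .
\]
The kernel $K$ is bounded, and it is symmetric by exchangeability. So
$1-\theta\cH$ acts as $1-t+\theta K$. This operator is invertible for all
$t<1$, and the eigenfunctions of $K$ with nonzero eigenvalue are bounded. Hence
$K\ge0$ on $L^2[0,1]$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be its eigenvalues.

\begin{lemma}\label{eigen}
$\kappa_n\ge cn^{-2}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $w<u=u_{12}$, and put $a=q(w)$, $b=q(u)$. A new pair can separate at a
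height in $dw$ in three ways.
\begin{itemize}
\item One member is attached at height $w$, with weight $-dw$. The other is
summed over the branch $\cB$ above $w$ which contains $1$ and $2$.
\item Both are attached at height $w$, in different branches. The weight is
$\frac12w\,dw$.
\item Both lie on a side branch attached at a height $w'<w$. The weight is
$\frac12dw'\,dw$.
\end{itemize}
Therefore
\begin{align*}
K(u,w)={}&\sum_{l\in\cB}E\bigl[(\tau^1\tau^2-b)\tau^lm_a\bigr]
-\frac w2\operatorname{Cov}(m_a^2,m_b^2)\\
&-\frac12\int_0^w\operatorname{Cov}(E_{w'}m_a^2,E_{w'}m_b^2)\,dw' .
\end{align*}
Let $\pi_b(s,y)=E(m_b^2|X_s=y)$. Using (\ref{response}), and integrating by
parts in $w'$, we find $K(u,w)=k(a,b)$, where
\[
k(a,b)=E\bigl[m_a\pi_b'(a,X_a)\bigr]
+\frac{\beta^2}{2}\int_0^ax(s)\,E\bigl[(\pi_a'\pi_b')(s,X_s)\bigr]\,ds .
\]
By (A), there is a closed interval in $(0,q_*)$ on which $x$ is smooth and
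$x'>0$. For $a\le b$ in this interval, $k$ is smooth up to the diagonal.

At $a=b$, It\^o's formula shows that the first term of $k$ has the derivatives
\[
\beta^2E\bigl[2\chi^3+2m\chi f'''-2xm^2\chi^2\bigr]\ \text{ in }a,\qquad
2\beta^2E\bigl[m\chi f'''\bigr]\ \text{ in }b .
\]
The integrand of the second term is symmetric in $a,b$. So this term
contributes only the boundary value $2\beta^2xE(m^2\chi^2)$ to
$(\partial_a-\partial_b)k$. Altogether,
\[
(\partial_a-\partial_b)k\big|_{a=b}=2\beta^2E\chi_a^3\ge c .
\]

Take an interval of heights of length $h_0$ whose image under $q$ lies in the
interval just chosen, and divide it into $n$ cells of length $h=h_0/n$. On the
square of a cell, $K$ is an affine function, minus $\kappa|u-w|$ with a constant
$\kappa\ge c$, plus $O(h^2)$. On the product of two different cells it is affine
up to $O(h^2)$. The normalized Haar functions of the cells annihilate the affine
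parts. In their span, the matrix of $K$ has diagonal entries at least
$ch^2-Ch^3$, and other entries $O(h^3)$. Its eigenvalues are at least
$(c-Ch_0)h^2$. Choose $h_0$ small, and use the min-max principle.
\end{proof}

The kernel $G^{(t)}$ acts as
\[
(\beta^{-2}-K)(1-t+\theta K)^{-1}
=\frac{1}{\beta^2(1-t)}-\frac{1}{1-t}\,K(1-t+\theta K)^{-1}.
\]
The subtracted operator is nonnegative, and it is the integral part of this
action. By (\ref{CS}) and Theorem \ref{main}, its kernel is bounded in absolute
value by $C\sqrt{g^{(t)}(u)g^{(t)}(w)}$, where $g^{(t)}=G^{(t)}(12,12)$. Test
it on the normalized indicators of a dyadic partition and refine the partition.
By Cauchy-Schwarz, its trace is at most $C\int_0^1g^{(t)}=C\Tr G^{(t)}$. With
Lemma \ref{eigen},
\[
C\Tr G^{(t)}\ge\frac1{1-t}\sum_{n\ge1}\frac{\kappa_n}{1-t+\beta^2\kappa_n}
\ge c\,(1-t)^{-3/2}.
\]
This proves Theorem \ref{soft}.

\section{Conclusions and open problems}

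In zero field, throughout the spin glass phase, the overlaps in Guerra's
auxiliary states obey a central limit theorem at every $t<1$. The propagator
and the one-loop determinant of the replica theory are the limits of
well-defined quantities of the finite system.

The absence of an external field and the quadratic interaction enter through
(A), Lemma \ref{onespin} and Lemma \ref{eta}. An extension to nonzero field, or
to $p$-spin models whose Parisi measure has gaps, would need a new proof of the
tail estimate. We have also not proved an upper bound matching Theorem
\ref{soft}.

The main open problem is the endpoint. The modes which produce the divergence
in Section 8 have wavelength of order $(1-t)^{1/2}$ in $q$. If the exponent
$3/2$ is sharp, the overlap fluctuations reach this wavelength when $1-t$ is of
order $N^{-2/5}$. This suggests that the gap in Guerra's bound is of order
$N^{-4/5}$. We offer this only as a heuristic, since our estimates are not
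uniform as $t\to1$.

\end{document}
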